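# Predicativizing System F proofs beyond prenex universe polymorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

An impredicative proof can often be reused in a predicative system by assigning universe levels to its quantifiers. The existing translation to Agda looks only for prenex universe-polymorphic types, and may need the user's help on recursive definitions. We study whether these two limits can be removed. Our source is System F, and our target is a non-cumulative system whose levels are built from zero, successor and maximum.

We show that the existence of a translation is undecidable as soon as a hypothesis may quantify over levels. Three definitions with fixed statements suffice, even if proofs may be changed up to βη. If the source also has one primitive recursive function, whose recursive calls may change levels, the problem is undecidable already for prenex types.

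We then let level quantifiers carry constraints, required to be solvable for all admissible values of the enclosing variables. For this larger target, the problem for non-recursive signatures becomes decidable, up to βη and with no bound on the nesting of quantifiers. It is not elementary recursive. It is also undecidable whether the constraints of a given translation can be dispensed with.

## 1 Introduction

Most libraries of formal proofs are written in impredicative systems, so Agda cannot import them as they stand. Yet many of their proofs become predicative once each quantifier is placed in a suitable universe. Felicissimo, Blanqui and Barnawal [1, 2] showed that these universes can be found in practice, and translated Matita's arithmetic library in this way. Their procedure is incomplete, which raises the question of how far *predicativization* can be automated at all.

**Universe polymorphism.** Their algorithm produces prenex types, in which level quantifiers occur only at the front. Agda also allows a lemma to assume that a hypothesis holds at all levels, and some very short impredicative proofs need this. Recursive functions are a second gap. They are represented by rewrite rules, which the implementation handles only with occasional help from the user [1, Section 7].

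**Level constraints.** Other designs attach constraints to level variables [4, 5]. Bezem, Coquand, Dybjer and Escardó [3] allow both level quantifiers and constraints anywhere in a type, whereas Agda has only the quantifiers. We call constraints attached to a quantifier *guards*.

**Our contribution.** We take as source System F, a fragment of the impredicative system of [1]. The target is non-cumulative and allows level quantifiers at any depth.

1. Without guards, it is undecidable whether a signature can be predicativized (Theorem 9). This holds at rank 2, where a hypothesis may be universe polymorphic, and at every higher rank.
2. With one primitive recursive function given by level-polymorphic rewrite rules, the problem is undecidable already for prenex types. Neither guards nor higher ranks help (Theorem 11).
3. With guards and without recursion, the problem is decidable at unbounded rank, up to βη (Theorem 15), though not elementary (Proposition 17). Guards are required to be *total*, that is, solvable for all admissible values of the enclosing variables.

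Thus enlarging the target turns an undecidable inference problem into a decidable one. In particular, guards cannot in general be replaced by a better choice of levels (Corollary 16).

**Earlier work.** Stratified System F is due to Leivant [8]. Universe inference goes back to Harper and Pollack [6], and entailment and loop-checking for level equations were solved by Bezem and Coquand [7]. We know of no earlier answer to the three problems above.

The first two results are analogues of the undecidability of typability in System F [9] and of polymorphic recursion [10, 11]. Those theorems concern missing types, whereas here all types are given and only levels are missing. Our encoding of counters adapts the one used for weighted automata in [12]; see also [13]. Taking the hull of a finite run as an invariant is an idea used by Monniaux for convex polyhedra [14].

Our algorithm unfolds terms as a Krivine machine does [15], and separates their uses as non-idempotent intersection types do [16]. The new step is to fold all these uses back into one guarded type. Higher-rank annotations have been inferred by other means in flow analysis [17], using operators on annotations.

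**Outline.** Section 2 defines the systems and Section 3 explains the ideas on examples. Section 4 reduces typing to level equations. Section 5 encodes counter machines, and Section 6 derives the undecidability results. Section 7 gives the algorithm, and Section 8 concludes.

## 2 The source and target systems

The source is Church-style System F:

$$A ::= X \mid A\to A' \mid \forall X.A \qquad\quad t ::= x \mid c \mid \lambda x{:}A.t \mid t\,t' \mid \Lambda X.t \mid t\,A .$$

A *signature* $\Delta$ is a well-typed list of axioms $c:A$ and definitions $c:A:=t$, each closed and using only earlier constants. Two signatures are *βη-equal* if they differ only by βη-conversion of bodies.

A term is in *long normal form* if it is $\lambda\xi_1\dots\xi_a.\,h\,E_1\dots E_b$, where the $\xi_p$ are term or type binders, $h$ is a variable or a constant, each $E_p$ is a type or a long normal term, and $h\,\vec E$ has atomic type. System F is strongly normalizing [19], and each βη-class has exactly one long normal form, which is computable.

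Levels are those of [1]:

$$l ::= i \mid \mathsf z \mid \mathsf s\,l \mid l\sqcup l' .$$

They are interpreted in $\mathbb N$ by zero, successor and maximum, and $l\simeq l'$ means equality for all values of the variables. We write $l+n$ for $\mathsf s^n l$, $n$ for $\mathsf s^n\mathsf z$, and $l\le l'$ for $l\sqcup l'=l'$. Operations on tuples are componentwise, and a single level stands for a constant tuple when needed.

A *guard* $\psi$ is a finite set of level equations. A *block* $\vec\imath\,[\psi]$ is a list of level variables with a guard. We identify an empty block with the absence of a block. The target has the following syntax:

$$\begin{aligned}
S &::= X \mid S\to S' \mid \forall X{:}U_l.S \mid \forall\vec\imath\,[\psi].S\\
M &::= x \mid c \mid \lambda x{:}S.M \mid M\,M' \mid \Lambda X{:}U_l.M \mid M\,S \mid \Lambda\vec\imath\,[\psi].M \mid M\,\vec l .
\end{aligned}$$

A type is *small* if it contains no block. Small types have a level:

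$$\mathrm{lev}(X)=l \ \text{ for } X:U_l,\qquad \mathrm{lev}(S\to S')=\mathrm{lev}(S)\sqcup\mathrm{lev}(S'),\qquad \mathrm{lev}(\forall X{:}U_l.S)=\mathsf s\,l\sqcup\mathrm{lev}(S).$$

A context $\Gamma$ lists declarations $x:S$, declarations $X:U_l$ and blocks. A *valuation* of $\Gamma$ gives natural values to its level variables so that its guards hold. We write $\Gamma\vDash\psi$ if every valuation of $\Gamma$ satisfies $\psi$.

A block is *total* over $\Gamma$ if every valuation of $\Gamma$ extends to the block and satisfies its guard. In well-formed types and contexts, every block must be total over what precedes it. Two types are *convertible* if they have the same shape, and corresponding levels are equal and corresponding guards equivalent under all valuations of the context at that point.

The typing rules for variables, constants, term abstraction, term application, type abstraction and conversion are the usual ones. The remaining rules are:

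$$\frac{\Gamma\vdash M:\forall X{:}U_l.S'\qquad S\text{ small}\qquad \Gamma\vDash\mathrm{lev}(S)=l}{\Gamma\vdash M\,S:S'\{S/X\}}$$

$$\frac{\Gamma,\vec\imath\,[\psi]\vdash M:S}{\Gamma\vdash\Lambda\vec\imath\,[\psi].M:\forall\vec\imath\,[\psi].S}
\qquad\qquad
\frac{\Gamma\vdash M:\forall\vec\imath\,[\psi].S\qquad \Gamma\vDash\psi\{\vec l/\vec\imath\}}{\Gamma\vdash M\,\vec l:S\{\vec l/\vec\imath\}}$$

**Definition 1.** The *erasure* of a target expression removes its blocks, level arguments and annotations $U_l$. An *elaboration* of $\Delta$ is a well-typed target signature whose erasure is $\Delta$. It is *guard-free* if all its guards are empty.

A type has *rank* at most $n$ if each of its blocks lies in the domain of fewer than $n$ arrows. It is *prenex* if it is one block followed by a small type.

**Remark 2.** Without guards, the target is a fragment of the theory UPP of [1]: a block is a framework product over $Level$, and small types are those that have a code. With guards, it is a variant of the system of [3], with a least level and with entailment read over $\mathbb N$ as in [4]. Totality is our addition. It prevents an elaboration from hiding a subproof under a guard that fails. Entailment and totality are statements of Presburger arithmetic, so type checking is decidable.

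## 3 An informal look at polymorphic hypotheses

Let $I=\forall P.P\to P$ and consider

$$\mathit{self}:I\to I:=\lambda f{:}I.\ f\,I\,f .$$

If $f$ has a small type $\forall P{:}U_l.P\to P$, the application requires $l=l+1$. There is however an elaboration of rank 2, in which $f:\forall i.\forall P{:}U_i.P\to P$ is used at two consecutive levels.

Such hypotheses create fixed points in developments that have no recursion. Consider a lemma $\mathit{step}:T\to T$, where $T$ has two quantifiers. Suppose that to prove its conclusion at levels $(i,j)$, it needs $j\le i+5$ and uses its hypothesis at $(i,j+1)$ and at $(i+1,j+2)$. The term $\mathit{step}\,(\mathit{step}\ t)$ looks harmless, since two steps increase $j-i$ by only two.

One would like to give the two occurrences of $\mathit{step}$ different level arguments. But a level is a maximum, so these arguments only put a floor under the levels at which the hypothesis is assumed. Far above that floor, both occurrences assume the same thing. The inner one must therefore prove, up to a common shift of the levels, what it itself assumes. This forces $j-i$ to be unbounded, so there is no guard-free elaboration. In Section 6 we replace the quantity $j-i$ by the configuration of a counter machine.

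A guard, on the other hand, can bound inner variables by outer ones. Write $T(\vec l)$ for $T$ annotated with $\vec l$, let $\vec a,\vec b$ be tuples of numbers, and consider

$$\forall w_1w_2\,[w=w_1\sqcup w_2].\ T\big((w_1+\vec a)\sqcup(w_2+\vec b)\big).$$

When $w$ is large, the arguments $(w,0)$ select $T(w+\vec a)$ and the arguments $(0,w)$ select $T(w+\vec b)$. When $w=0$, both inner variables are forced to be $0$. In Section 7 we give one such variable to every use of every lemma and hypothesis.

## 4 From elaborations to level equations

Let $\Delta$ be in long normal form. We describe its elaborations by a list of level equations.

**Positions.** Every source type is uniquely of the form $Q_1\dots Q_k.X$, where each $Q_p$ is a quantifier $\forall Y$ or a domain $A_p\to$. Each constant $c$ is a *position*, whose type is that of $c$. Suppose that a position $\pi$ has type $Q_1\dots Q_k.X$. We put $k_\pi=k$ and call the quantifiers among the $Q_p$ the *quantifiers of* $\pi$. For each domain $A_p$, we let $\pi p$ be a position of type $A_p$.

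**Nodes.** The *nodes* of $\Delta$ are the bodies of its definitions and, recursively, the occurrences of term arguments in nodes. A node counts among its own ancestors. Positions are assigned as follows.

- A constant $c$ and its body have position $c$.
- If a node has position $\pi$, each of its term binders $\xi_p$ with $p\le k_\pi$ has position $\pi p$.
- If the head of a node has position $\pi$, each of its term arguments $E_p$ with $p\le k_\pi$ has position $\pi p$.

The other nodes and term variables are *rigid*. Their types come from type arguments, and so will have to be small.

**Unknowns.** The *unknowns* of a node $u$ are one level unknown for each of its type binders and one for each quantifier in its type arguments. Each type argument $E_p$ then has a level $\mathrm{lev}(E_p)$.

If $u$ has position $\pi$, let $\mathrm{in}(u)$ be the tuple of unknowns of its type binders $\xi_p$ with $p\le k_\pi$. If its head has position $\pi'$, let $\mathrm{out}(u)$ be the tuple of levels of its type arguments $E_p$ with $p\le k_{\pi'}$.

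Now type-check $\Delta$ from the root of each body, carrying unknowns along type substitutions. The binders and arguments just listed are matched with quantifiers of positions. Every other type binder or type argument of $u$ is matched with a quantifier that comes from a type argument, and hence carries an unknown. Let $\mathrm{Loc}(u)$ consist of the equations between its level and that unknown.

The levels in $\mathrm{in}(u)$, $\mathrm{out}(u)$ and $\mathrm{Loc}(u)$ involve only unknowns of ancestors of $u$, and do not contain $\mathsf z$.

**Example 3.** The long normal form of $\mathit{self}$ is $\lambda f.\Lambda P.\lambda p.\ f\,I\,(\Lambda Q.\lambda q.f\,Q\,q)\,P\,p$. Call its unknowns $\chi_P,\chi_I,\chi_Q$. The body has $\mathrm{in}=\chi_P$, $\mathrm{out}\simeq\chi_I+1$ and $\mathrm{Loc}=\{\chi_P=\chi_I\}$. Its second argument has $\mathrm{out}=\chi_Q$ and $\mathrm{Loc}=\{\chi_Q=\chi_I\}$. The variable $q$ is rigid.

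**Definition 4.** A *labelling* of $\Delta$ gives each position $\pi$ a block $\vec\imath_\pi[\psi_\pi]$, total over the blocks of the proper prefixes of $\pi$. It also gives a tuple $l_\pi$ of levels for the quantifiers of $\pi$, over the blocks of $\pi$ and its prefixes. Each node at position $\pi$ binds a fresh copy of $\vec\imath_\pi$. Over the copies in scope, the labelling gives a level to each unknown, and a tuple of level arguments to each occurrence of a non-rigid head.

These data determine two substitutions at a node $u$.

- If $u$ has position $\pi$, then $\alpha_u$ sends $\vec\imath_\pi$ to its copy. If $u$ is an argument of $u'$, it agrees with $\beta_{u'}$ on the blocks of the proper prefixes of $\pi$.
- If the head of $u$ has position $\pi'$, then $\beta_u$ sends $\vec\imath_{\pi'}$ to the level arguments. If the head is bound at $u_0$, it agrees with $\alpha_{u_0}$ on the blocks of the proper prefixes of $\pi'$.

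The copy bound by $u$ has guard $\psi_\pi\alpha_u$. Let $\Gamma_u$ list the copies bound by the ancestors of $u$. We require that, after replacing the unknowns by their levels, $\Gamma_u$ entails:

- **(C1)** $\mathrm{Loc}(u)$;
- **(C2)** $\mathrm{in}(u)=l_\pi\alpha_u$, if $u$ has position $\pi$;
- **(C3)** $\mathrm{out}(u)=l_{\pi'}\beta_u$ and $\psi_{\pi'}\beta_u$, if the head of $u$ has position $\pi'$.

By (C3) and induction from the body, $\alpha_u$ and $\beta_u$ satisfy, under $\Gamma_u$, the guards of all the blocks on which they are defined. Hence the copied blocks are total too: a valuation of $\Gamma_u$ always extends to the arguments of $u$.

**Lemma 5.** *A labelling of $\Delta$ yields an elaboration of $\Delta$. Conversely, an elaboration of a signature βη-equal to $\Delta$ yields a labelling of $\Delta$, in which the labels of the positions of a constant depend only on its elaborated type. Both constructions preserve being guard-free.*

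*Proof.* Given a labelling, insert its blocks, levels and level arguments. Check each body from the root, annotating each term binder with the domain of the expected type. A type binder or type argument must have the level of the quantifier it is matched with, which is (C1), (C2) and the first half of (C3). Level arguments must satisfy their guard, which is the second half of (C3). The only other comparison is between the type of $h\,\vec E$ and the expected one. These are the same type variable, because $\Delta$ is well typed and long normal. So a term of this shape is well typed exactly when (C1)–(C3) hold.

For the converse, we bring an arbitrary elaboration into this shape. By the usual inductions, typing is stable under weakening and under substitution of terms, of small types of the right level, and of levels satisfying their guard. It is therefore preserved by β-reduction and η-expansion for all three kinds of abstraction.

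Level β-steps leave the erasure unchanged, and they terminate because each removes a level abstraction. When none applies, typing ensures that every redex of the erasure is a redex of the term. By strong normalization of System F we thus reach a β-normal form. Expand it fully. Its erasure is then the corresponding body of $\Delta$.

Every node now binds, and every head is applied to, all the blocks, quantifiers and domains along the right spine of its type. In every type, move the blocks of the spine to its front and merge them, and do the same recursively in the domains. This preserves totality and conversion. It commutes with substitution of levels, and of small types since these contain no block. Moving and merging level abstractions and level arguments in the same way therefore preserves typing, by induction on nodes.

By induction from the root, a node or variable at position $\pi$ now has an instance of the type at $\pi$, and a rigid one has a small type. This is the required shape. ∎

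## 5 Simulating counter machines with levels

A *machine* $\mathcal M$ is a deterministic two-counter machine with states $0,\dots,Q$. A configuration is a triple $\gamma\in\mathbb N^3$, where $\gamma_0$ is the state. A transition adds a fixed $d\in\mathbb Z^3$ to $\gamma$ and has a fixed target state. It is enabled when finitely many tests $\gamma_k\le a$ or $\gamma_k\ge a$ hold; these identify the source state and say whether a counter is zero. The run starts at $(0,0,0)$.

Two nonzero states, one accepting and one rejecting, have no outgoing transition. Since such machines simulate Turing machines [18], no decidable set contains all accepting machines and no rejecting one.

We use vectors with nine coordinates, named $o$, $e$, $r$ and $k^+,k^-$ for $k=0,1,2$. Coordinate $o$ is an origin, $e$ records failed tests, and $r$ records rejection. A vector $v$ is *safe* if $v_r\le v_e$. The code $\langle\gamma\rangle\in\mathbb Z^9$ has $0$ at $o$ and $e$, and $\pm\gamma_k$ at $k^\pm$. At $r$ it has $1$ if $\gamma_0$ is rejecting and $0$ otherwise.

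To each transition we associate the map $v\mapsto v'+\kappa$, where

$$\begin{aligned}
v'_o&=v_o,\qquad\quad v'_{k^\pm}=v_{k^\pm}\pm d_k,\qquad\quad
v'_r=\begin{cases}v_o+1&\text{if the target state is rejecting,}\\ v_o&\text{otherwise,}\end{cases}\\
v'_e&=\max\big(\{v_e\}\cup\{v_{k^+}-a \mid \gamma_k\le a\text{ is a test}\}\cup\{v_{k^-}+a \mid \gamma_k\ge a\text{ is a test}\}\big).
\end{aligned}$$

The number $\kappa$ is the same for all transitions, and large enough to make all offsets non-negative. Let $\mathcal L_0$ consist of these maps and the *reset* $v\mapsto(v_o,\dots,v_o)$. Let $\mathcal L=\mathcal L_0\cup\{L+1\mid L\in\mathcal L_0\}$.

Each $L\in\mathcal L$ is a tuple of levels without $\mathsf z$ in nine variables $i_1,\dots,i_9$. It acts on $(\mathbb N\cup\{-\infty\})^9$, and commutes with $\sqcup$ and with adding a constant. Define the set of *faulty* vectors by

$$F=\{v\in(\mathbb N\cup\{-\infty\})^9\mid v_o+1\le v_e\text{ and }v_r\le v_e\}.$$

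For the map $L$ of a transition, the following facts are immediate from the formulas.

- **(M1)** If the transition leads from $\gamma$ to $\gamma'$, then $L(\langle\gamma\rangle+a)=\langle\gamma'\rangle+a+\kappa$.
- **(M2)** If it is not enabled at $\gamma$, then $L(\langle\gamma\rangle+a)\in F$.
- **(M3)** $L(F)\subseteq F$.

**Lemma 6.** *If $\mathcal M$ rejects in $n$ steps, some sequence of $n+1$ maps of $\mathcal L_0$ sends every $v\in\mathbb N^9$ to an unsafe vector.*

*Proof.* The reset gives $\langle(0,0,0)\rangle+v_o$. Then follow the run, using (M1). ∎

**Lemma 7.** *If $\mathcal M$ accepts, there is a tuple $\theta$ of nine levels such that $\theta_r\sqcup\theta_e\simeq\theta_e$ and, for each $L\in\mathcal L$, we have $L(\theta)\simeq\theta\tau_L$ for some substitution $\tau_L$.*

*Proof.* For each coordinate $s$, let $g_s$ have $0$ at $s$ and $-\infty$ elsewhere, except that $g_o$ has $1$ at $e$ and $g_r$ has $0$ at $e$. These vectors lie in $F$, and each $v\in F$ equals $\bigsqcup_s(v_s+g_s)$.

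Let $G$ consist of the $g_s$ and the vectors $\langle\gamma^n\rangle+n\kappa$, where $\gamma^0,\gamma^1,\dots$ is the finite run of $\mathcal M$. It contains the zero vector $\mathbf 0$, and all its elements are safe. For $L\in\mathcal L$ and $g\in G$ we can write

$$L(g)=\bigsqcup_{g'\in G}(a_{gg'}+g')\qquad\text{with }a_{gg'}\in\mathbb N\cup\{-\infty\}.$$

For transitions this follows from (M1)–(M3). The reset sends $g$ to $g_o+\mathbf 0$. For the maps $L+1$, add one to the coefficients.

Let $N$ bound the finite entries of $G$, and take a variable $j_g$ for each $g\in G$. Omitting terms that contain $-\infty$, put

$$\theta=N\sqcup\bigsqcup_g(j_g+g),\qquad\quad j_{g'}\tau_L=\mathsf z\sqcup(N+a_{\mathbf 0g'})\sqcup\bigsqcup_g(j_g+a_{gg'}).$$

Every value of $\theta$ is a join of safe vectors, and so is safe. Moreover,

$$L(\theta)\simeq(N+L(\mathbf 0))\sqcup\bigsqcup_g(j_g+L(g)),\qquad\quad \theta\tau_L\simeq N\sqcup\bigsqcup_{g'}g'\sqcup L(\theta).$$

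Each coordinate of $L(\theta)$ is at least $N$, so the first two terms of $\theta\tau_L$ are absorbed. ∎

## 6 Undecidability of predicativization

We now write a proof whose typing enforces the maps of $\mathcal L$. Let

$$\bot=\forall Y.Y,\qquad T=\forall X_1\dots X_9.\ X_1\to X_1,\qquad K:\forall Z\,W.\ Z\to W\to W:=\Lambda Z\,W.\lambda a\,b.\,b .$$

For $t:A$ and $t':X_1$, we write $t\,;t'$ for $K\,A\,X_1\,t\,t'$, associating to the right.

Let $\ell$ range over $i_1,\dots,i_9$ and the subterms of the components of the maps in $\mathcal L$. For each $\ell$, take a type variable $X_\ell$, with $X_{i_s}=X_s$, and a variable $y_\ell:\bot$. Put $x_\ell=y_\ell\,X_\ell$. The *checks* are the following terms:

1. $x_\ell$, for every $\ell$;
2. $y_\ell\,(X_{\ell_1}\to X_{\ell_2})\,x_{\ell_1}$, for $\ell=\ell_1\sqcup\ell_2$;
3. $y_\ell\,(\bot\to X_{\ell_1})\,(\Lambda Y.\,y_{\ell_1}Y)$, for $\ell=\mathsf s\,\ell_1$;
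4. $y_{i_e}\,(X_r\to X_e)\,x_{i_r}$;
5. $g\,X_{\ell_1}\dots X_{\ell_9}\,x_{\ell_1}$, for every $L=(\ell_1,\dots,\ell_9)$ in $\mathcal L$.

Here $g$ is a term of type $T$, which will be $f$ or $f\,n$. Call the checks $C_1,\dots,C_m$. For $x:X_1$, define

$$B[g]=\big(\Lambda(X_\ell)_{\ell\text{ not a variable}}.\ \lambda(y_\ell)_\ell.\ C_1\,;\dots;C_m\,;x\big)\,;\,x .$$

This is a long normal term of type $X_1$.

**Lemma 8.** *Consider a labelling of a signature with a body that consists of binders, including $\vec X=X_1,\dots,X_9$ and $x$, followed by $B[g]$. Every valuation of the block of this body extends to all its nodes. Let $v$ be the value of the levels of $\vec X$. Then $v$ is safe, and in any such extension the type arguments of check 5 for $L$ have levels $L(v)$.*

*Proof.* The extension exists by totality, since distinct nodes bind distinct variables. The abstraction in $B[g]$ is the third argument of $K$, whose position has atomic type. So each $y_\ell$ is rigid, and the quantifier of its type carries an unknown. Let $b_\ell$ be the value of this unknown, and $a_\ell$ the value of the level of $X_\ell$. Apply (C1).

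- Check 1 gives $b_\ell=a_\ell$.
- Check 2 gives $a_\ell=\max(a_{\ell_1},a_{\ell_2})$.
- In check 3, let $d$ be the level of the quantifier in $\bot\to X_{\ell_1}$. The binder $Y$ has level $d$ and is passed to $y_{\ell_1}$, so $d=a_{\ell_1}$. Hence $a_\ell=\max(d+1,a_{\ell_1})=a_{\ell_1}+1$.

By induction, $a_\ell=\ell(v)$ for every $\ell$. Finally, check 4 gives $v_e=\max(v_r,v_e)$. ∎

### 6.1 Polymorphic hypotheses

Define long normal terms of type $T$ by $t_0=\Lambda\vec X.\lambda x.\,x$ and $t_{n+1}=\Lambda\vec X.\lambda x.\ \mathit{step}\ t_n\,\vec X\,x$. Let $\Delta_{\mathcal M}$ consist of $K$ and

$$\mathit{step}:T\to T:=\lambda f.\Lambda\vec X.\lambda x.\,B[f],\qquad\quad \mathit{twice}:T:=t_2 .$$

Only the body of $\mathit{step}$ depends on $\mathcal M$.

**Theorem 9.** *If $\mathcal M$ accepts, then $\Delta_{\mathcal M}$ has a guard-free elaboration of rank 2. If $\mathcal M$ rejects, then no signature βη-equal to $\Delta_{\mathcal M}$ has a guard-free elaboration of any rank.*

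*Hence the existence of a guard-free elaboration is undecidable, at unbounded rank and under each rank bound $n\ge2$, whether or not βη-conversion is allowed.*

*Proof.* Suppose that $\mathcal M$ accepts, and take $\theta$ from Lemma 7, with variables $\vec\jmath$. Put

$$\sigma=\forall\vec\jmath.\ \forall X_1{:}U_{\theta_1}\dots\forall X_9{:}U_{\theta_9}.\ X_1\to X_1 .$$

Give $K$ the type $\forall i\,i'.\forall Z{:}U_i.\forall W{:}U_{i'}.\,Z\to W\to W$, so that it applies to all small types. Give $\mathit{step}$ the type $\sigma\to\sigma$. In $B[f]$, put $X_\ell$ and the quantifier in the type of $y_\ell$ at level $\ell(\theta)$. In check 3, put $Y$ and the quantifier of $\bot$ at level $\ell_1(\theta)$. Checks 1–3 are then well typed. So is check 4, because $\theta_r\sqcup\theta_e\simeq\theta_e$. In check 5, instantiate $f$ by $\tau_L$. Finally, each $t_n$ is given type $\sigma$ by abstracting $\vec\jmath$ and passing it on.

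Suppose now that $\mathcal M$ rejects. By Lemma 5, it is enough to rule out a guard-free labelling. Let $\vec\jmath$ and $\mathrm{concl}(\vec\jmath)$ be the block and the tuple of the position $\mathit{step}$. Let $\vec\imath$ and $\mathrm{hyp}(\vec\jmath,\vec\imath)$ be those of the position of $f$. Lemma 8, with (C2) and (C3), gives the following for any labelling.

> (∗) For all values $\vec\jmath$ satisfying their guard, $\mathrm{concl}(\vec\jmath)$ is safe. For each $L\in\mathcal L$, there are values $\vec\imath$ satisfying their guard such that $\mathrm{hyp}(\vec\jmath,\vec\imath)=L(\mathrm{concl}(\vec\jmath))$.

Assume that there are no guards, and let $P\subseteq\mathbb N^9$ be the set of values of $\mathrm{concl}$. It is non-empty and its elements are safe.

Fix a valuation for the body $t_2$, and let $\vec\jmath^{\,*}$ be the values of the level arguments of its head. The node $t_1$ has the position of $f$ and has head $\mathit{step}$, and $\mathrm{in}(t_1)=\mathrm{out}(t_1)$. So (C2) and (C3) give

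$$\mathrm{hyp}(\vec\jmath^{\,*},\vec\imath)\in P\qquad\text{for all values }\vec\imath. \tag{1}$$

Every level is a join of a numeral and of variables plus offsets. We can therefore write $\mathrm{hyp}(\vec\jmath,\vec\imath)=b(\vec\jmath)\sqcup h(\vec\imath)$, where $h$ collects the terms $i+n$ with $i$ in $\vec\imath$. A coordinate of $h$ with no such term is $-\infty$. We have $h(\vec\imath+a)=h(\vec\imath)+a$.

Let $v=\mathrm{concl}(\vec\jmath)$ and $L\in\mathcal L_0$. Applying (∗) to $L$ shows that $b(\vec\jmath)\le L(v)$. Applying it to $L+1$ gives $\vec\imath$ with $b(\vec\jmath)\sqcup h(\vec\imath)=L(v)+1$. Together these force $h(\vec\imath)=L(v)+1$. For large $a$ we then have

$$\mathrm{hyp}(\vec\jmath^{\,*},\vec\imath+a)=b(\vec\jmath^{\,*})\sqcup(L(v)+1+a)=L(v)+1+a,$$

and this vector lies in $P$ by (1).

So $P$ is closed under $\mathcal L_0$ up to adding constants. Adding a constant commutes with these maps and does not affect safety. By Lemma 6, $P$ contains an unsafe vector, a contradiction.

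A decision procedure for any of the listed problems would thus separate accepting machines from rejecting ones. ∎

As with polyhedral invariants [14], the obstacle is the unknown number of parameters.

**Corollary 10.** *No computable function of a signature bounds the number of level variables needed by a guard-free elaboration, when one exists.*

*Proof.* Such a bound would also bound the blocks of the labelling given by Lemma 5. There would then be finitely many choices for the set of variables occurring in each of its levels. For each choice, the existence of offsets satisfying (C1)–(C3) is a sentence of Presburger arithmetic. This would contradict Theorem 9. ∎

### 6.2 Rewrite rules

Add an atomic type $\mathit{Nat}$, of level $\mathsf z$ in the target, with monomorphic constructors $\mathit{zero}$ and $\mathit{succ}$. Let $\Delta'_{\mathcal M}$ consist of $K$ and a function $f:\mathit{Nat}\to T$ defined by primitive recursion:

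$$f\ \mathit{zero}\hookrightarrow t_0,\qquad\quad f\,(\mathit{succ}\ n)\hookrightarrow\Lambda\vec X.\lambda x.\,B[f\,n].$$

An elaboration of this definition gives $f$ a type $\forall\vec\jmath\,[\psi].\,\mathit{Nat}\to S$, where $S$ erases to $T$. Its rules are $f\,\vec\jmath\ \mathit{zero}\hookrightarrow M_0$ and $f\,\vec\jmath\,(\mathit{succ}\ n)\hookrightarrow M_1$. The terms $M_0$ and $M_1$ must erase to the right-hand sides above and have type $S$ under $\vec\jmath\,[\psi],\,n:\mathit{Nat}$. As in Agda, the rules apply at every instance of $f$, and recursive calls may have other level arguments.

**Theorem 11.** *If $\mathcal M$ accepts, then $\Delta'_{\mathcal M}$ has a guard-free elaboration with prenex types. If $\mathcal M$ rejects, it has no elaboration, even with guards and at any rank. Hence, with one such recursive definition, the existence of an elaboration is undecidable for all these targets.*

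*Proof.* If $\mathcal M$ accepts, give $f$ the type $\forall\vec\jmath.\,\mathit{Nat}\to\forall\vec X{:}U_\theta.\,X_1\to X_1$, and annotate $K$ and $B$ as in Theorem 9.

Conversely, take any elaboration. Treat $f$ as an axiom, and add the definition $f':=\Lambda\vec\jmath\,[\psi].\lambda n.M_1$ of the same type. The proof of Lemma 5 is unaffected by the extra atomic type. It gives a labelling in which the positions $f$ and $f'$ have the same block and the same tuple.

Let $P$ be the set of values of this tuple on solutions of the guard. It is non-empty by totality. By Lemma 8, (C2) and (C3), its elements are safe and it is closed under $\mathcal L$. By Lemma 6, $\mathcal M$ does not reject. ∎

## 7 An algorithm for guarded quantifiers

We return to signatures $\Delta$ without recursion, in long normal form. The algorithm separates all the uses of each node, solves one system of equations over $\mathbb N$, and folds the solution back into a labelling.

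### 7.1 Unfolding the signature

A use of a node is called a *visit*. A visit may have a *parent*, which records its lexical environment, and a *caller*, which supplies its arguments. Visits are generated by the following rules, each instance of a rule creating one new visit.

- **(V1)** Each body has a visit with no parent and no caller.
- **(V2)** If $\nu$ visits $u$, each term argument of $u$ has a visit with parent $\nu$ and no caller.
- **(V3)** If $\nu$ visits a node whose head is a defined constant, the body of that constant has a visit with caller $\nu$ and no parent.
- **(V4)** Suppose that $\nu$ visits a node whose head is non-rigid and is the $p$-th binder of $u_0$. Let $\nu_0$ be the visit of $u_0$ reached from $\nu$ by following zero or more parents. If $\nu_0$ has a caller $\mu$, then the $p$-th argument of the node of $\mu$ has a visit with parent $\mu$ and caller $\nu$.

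Every node is visited, and each visit calls at most one other. By induction, if $\nu$ calls $\nu'$, then the head at $\nu$ and the node of $\nu'$ have the same position. In particular, the argument named in (V4) exists, and rigid nodes are visited only through (V2).

**Lemma 12.** *There are finitely many visits.*

*Proof.* We use a reducibility argument. To a visit $\nu$ of $u$, associate an environment $\eta_\nu$ on the non-rigid variables bound by ancestors of $u$. With the notation of (V4), it sends the $p$-th binder of $u_0$ to the closure $(E_p,\eta_\mu)$, where $E_p$ is the $p$-th argument at $\mu$. If $\nu_0$ has no caller, it sends that binder to a symbol $\bullet$. The tree of visits generated from $\nu$ depends only on the pair $(u,\eta_\nu)$.

Define *good* closures at a position $\pi$ by induction on its type. The symbol $\bullet$ is good. A closure $(E,\eta)$ is good if $(E,\eta')$ generates a finite tree whenever $\eta'$ extends $\eta$ by good closures for the binders of $E$ at the positions $\pi p$.

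We claim that $(u,\eta)$ generates a finite tree whenever all values of $\eta$ are good. We argue by induction on the entry containing $u$, and then on the size of $u$. The induction hypothesis covers the children created by (V2). It also shows that $(E_p,\eta)$ is good for each non-rigid argument $E_p$ of $u$. A child created by (V3) binds these good closures in an earlier body, so the induction hypothesis covers it too. A child created by (V4) binds them in the closure that $\eta$ assigns to the head, which is good.

The claim applies to the visits of (V1), whose environments contain only $\bullet$. ∎

Give each visit its own copy of the unknowns of its node. If $\nu$ visits $u$ and $\chi$ is an unknown of an ancestor of $u$, let $\chi_\nu$ be the copy reached by following parents. We extend this notation to levels and equations. The finite system $\mathcal E(\Delta)$ consists of:

- $\mathrm{Loc}(u)_\nu$, for every visit $\nu$ of a node $u$;
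- $\mathrm{out}(u)_\nu=\mathrm{in}(u')_{\nu'}$, whenever a visit $\nu$ of $u$ calls a visit $\nu'$ of $u'$.

**Lemma 13.** *If $\Delta$ has a labelling, then $\mathcal E(\Delta)$ has a solution in $\mathbb N$.*

*Proof.* Following the generation of visits, we choose for each visit $\nu$ of $u$ a valuation $\rho_\nu$ of $\Gamma_u$ that extends the valuation of its parent. We maintain that

$$\alpha_{u'}\rho_{\nu'}=\beta_u\rho_\nu\qquad\text{whenever a visit $\nu$ of $u$ calls a visit $\nu'$ of $u'$.} \tag{2}$$

For (V1) and (V2), use totality. For (V3) and (V4), give the block of $u'$ the values that the level arguments of $u$ take under $\rho_\nu$. In (V3) this establishes (2). In (V4) we must also compare the blocks of the proper prefixes. Writing $u_\mu$ for the node of $\mu$, on these blocks we have

$$\alpha_{u'}\rho_{\nu'}=\beta_{u_\mu}\rho_\mu=\alpha_{u_0}\rho_{\nu_0}=\beta_u\rho_\nu .$$

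The outer equalities are the definitions of $\alpha$ and $\beta$, and the middle one is (2) for the earlier call from $\mu$ to $\nu_0$. In both cases the guard of $u'$ holds, by (2) and (C3) at $u$.

Give $\chi_\nu$ the value of the level of $\chi$ under $\rho_\nu$. The equations $\mathrm{Loc}(u)_\nu$ hold by (C1). The others hold by (C2), (C3) and (2). ∎

### 7.2 Folding a solution into guarded types

**Lemma 14.** *From a solution of $\mathcal E(\Delta)$ in $\mathbb N$ one can compute a labelling of $\Delta$.*

*Proof.* We now read $\chi_\nu$ as the number given by the solution.

*Ports.* Each visit $\nu$ of a non-rigid node has an *entry port* $\nu^{\mathrm{in}}$, at the position of the node. Each visit $\nu$ of a node with a non-rigid head has an *exit port* $\nu^{\mathrm{out}}$, at the position of the head. When $\nu$ calls $\nu'$, we identify $\nu^{\mathrm{out}}$ with $\nu'^{\,\mathrm{in}}$. Each port $m$ carries a tuple of numbers $n_m$, the value of $\mathrm{in}$ or $\mathrm{out}$ at its visit. Identified ports carry the same tuple, by the equations of $\mathcal E(\Delta)$.

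A port at $\pi p$ has a *predecessor* at $\pi$, of which it is a *successor*.

- The predecessor of $\nu^{\mathrm{in}}$ is $\mu^{\mathrm{out}}$, where $\mu$ is the parent of $\nu$.
- The predecessor of $\nu^{\mathrm{out}}$ is $\nu_0^{\mathrm{in}}$, where $\nu_0$ is the visit that binds the head, as in (V4).

Rule (V4) makes these two definitions agree on identified ports.

Next, add dummy ports carrying zero tuples. First add one at each constant that has no port. Then, going down the positions, add a successor at $\pi p$ to each port at $\pi$ that has none there. Let $\Omega$ bound the entries of all the $n_m$.

*The labelling.* The block of $\pi$ has one variable $w_m$ for each port $m$ at $\pi$, and

$$l_\pi=\bigsqcup_{m\text{ at }\pi}(w_m+n_m).$$

The guard of a constant $c$ is $\Omega\le\bigsqcup_{m\text{ at }c}w_m$. The guard of $\pi p$ consists of the equations

$$w_m=\bigsqcup\{w_{m'}\mid m'\text{ is a successor of }m\text{ at }\pi p\}\qquad\text{for each port $m$ at $\pi$.} \tag{3}$$

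These blocks are total: take $w_m=\Omega$ at a constant, and give each successor the value of its predecessor elsewhere.

The *weight* of a visit $\nu$ of $u$ is the variable $\mathrm{wt}(\nu)=w_{\nu^{\mathrm{in}}}\alpha_u$ if $u$ is non-rigid, and is the weight of its parent otherwise. To an unknown $\chi$ of $u$ we give the level

$$\bigsqcup_{\nu\text{ visit of }u}(\mathrm{wt}(\nu)+\chi_\nu).$$

The level arguments at $u$ are $w_m\beta_u=\mathrm{wt}(\nu)$ if $m=\nu^{\mathrm{out}}$ for a visit $\nu$ of $u$, and $w_m\beta_u=\mathsf z$ for the other ports at the position of the head.

*Consequences of the guards.* We show by induction from the body that $\Gamma_u$ entails the following.

- **(a)** If $u$ has position $\pi$, then $w_m\alpha_u=\mathsf z$ for each port $m$ at $\pi$ that is not the entry port of a visit of $u$.
- **(b)** If $\nu_0$ visits an ancestor of $u$, then $\mathrm{wt}(\nu_0)$ is the join of the weights of the visits of $u$ that reach $\nu_0$ through parents.
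- **(c)** $\Omega\le\bigsqcup_\nu\mathrm{wt}(\nu)$, where $\nu$ ranges over the visits of $u$.

Suppose that $u$ is a body. By (V1) and (V3), every port at its position is the entry port of one of its visits. So (a) is vacuous, (b) is trivial and (c) is the guard.

If $u$ is a rigid argument of $u'$, its visits correspond bijectively to those of $u'$ and have the same weights. So (b) and (c) are inherited.

Suppose that $u$ is an argument of $u'$ at position $\pi p$. The guard of $u$ is (3), with $\beta_{u'}$ applied on the left and $\alpha_u$ on the right. Let $\mu$ visit $u'$. We claim that the successors of $\mu^{\mathrm{out}}$ at $\pi p$ are exactly the entry ports of the visits of $u$ with parent $\mu$.

Indeed, there is such a visit by (V2), so no dummy was added. An entry port at $\pi p$ with predecessor $\mu^{\mathrm{out}}$ belongs to a visit with parent $\mu$, which must be a visit of $u$. If an exit port $\nu^{\mathrm{out}}$ has predecessor $\nu_0^{\mathrm{in}}=\mu^{\mathrm{out}}$, then $\mu$ calls $\nu_0$, so (V4) identifies $\nu^{\mathrm{out}}$ with such an entry port.

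The equation for $\mu^{\mathrm{out}}$ therefore says that $\mathrm{wt}(\mu)$ is the join of the weights of the visits of $u$ with parent $\mu$. With the induction hypothesis, this gives (b) and (c). In all the other equations the left side is $\mathsf z$, which gives (a).

*Verification.* By (b), under $\Gamma_u$, the level given to an unknown $\chi$ of any ancestor of $u$ equals $\bigsqcup_\nu(\mathrm{wt}(\nu)+\chi_\nu)$, where $\nu$ ranges over the visits of $u$. This expression commutes with $\mathsf s$ and $\sqcup$. Hence every level $\ell$ built from these unknowns without $\mathsf z$ satisfies

$$\Gamma_u\vDash\ \ell=\bigsqcup_\nu(\mathrm{wt}(\nu)+\ell_\nu). \tag{4}$$

The two sides of an equation of $\mathrm{Loc}(u)$ have the same value at each visit, so (4) gives (C1).

By (a) and (4), $l_\pi\alpha_u$ is the join of $\mathrm{in}(u)$ and some tuples $n_m$. These tuples are bounded by $\Omega$, so they are absorbed by (c). This is (C2). In the same way, the definition of $\beta_u$, with (4) and (c), gives $l_{\pi'}\beta_u=\mathrm{out}(u)$.

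It remains to check the guard in (C3). For a constant head it is (c). For a head bound at $u_0$ it is (3), with $\alpha_{u_0}$ applied on the left and $\beta_u$ on the right. If $m$ is the entry port of a visit of $u_0$, the equation is (b). Otherwise the left side is $\mathsf z$, by (a) at $u_0$. The right side is then $\mathsf z$ too, because no successor of $m$ is the exit port of a visit of $u$. ∎

### 7.3 The decision procedure

**Theorem 15.** *Let $\Delta$ be a System F signature without recursion, and let $\widehat\Delta$ be its long normal form. For elaborations of arbitrary rank with total guards, the following are equivalent:*

1. *some signature βη-equal to $\Delta$ has an elaboration;*
2. *$\mathcal E(\widehat\Delta)$ has a solution in $\mathbb N$;*
3. *$\widehat\Delta$ has an elaboration.*

*These conditions are decidable, and an elaboration of $\widehat\Delta$ can be computed when they hold.*

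*Proof.* Lemmas 5 and 13 give $1\Rightarrow2$. Lemmas 14 and 5 give $2\Rightarrow3$, effectively. The implication $3\Rightarrow1$ is immediate. By Lemma 12, $\mathcal E(\widehat\Delta)$ is computed by applying (V1)–(V4) exhaustively. Its solvability is a sentence of Presburger arithmetic. ∎

The unfolding serves only to find levels. The output erases to $\widehat\Delta$, so it contains one copy of each definition.

**Corollary 16.** *Given a well-typed target signature with total guards, it is undecidable whether its erasure has a guard-free elaboration. In particular, some signatures can be elaborated only with guards.*

*Proof.* Run the algorithm on $\Delta_{\mathcal M}$, which is long normal. If it fails, there is no guard-free elaboration. Otherwise its output erases to $\Delta_{\mathcal M}$. A decision procedure for the stated problem would therefore contradict Theorem 9. ∎

The unfolding can be very large, but no algorithm is efficient in the worst case.

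**Proposition 17.** *The problem decided in Theorem 15 is not elementary recursive, even on long normal signatures.*

*Proof.* Put $T_0=T$ and $T_{k+1}=T_k\to T_k$. Let $\Delta_{\mathcal M,n}$ be the long normal form of the signature consisting of $K$, $\mathit{step}$ and

$$\mathit{two}_k:T_{k+2}:=\lambda g\,y.\,g\,(g\,y)\quad(0\le k\le n),\qquad\quad \mathit{main}:T:=\mathit{two}_n\dots\mathit{two}_0\ \mathit{step}\ t_0 .$$

It is computable in elementary time. If $\mathcal M$ accepts, we obtain an elaboration by replacing $T$ with the type $\sigma$ of Theorem 9 and applying Lemma 5.

Conversely, take an elaboration and unfold the constants $\mathit{two}_k$, which preserves typing. The long normal form of the erased body of $\mathit{main}$ becomes $t_N$, where $N$ is a tower of $n+1$ twos. Lemma 5 gives a labelling of the resulting signature.

Let $1\le k\le N$, and take any valuation of $\Gamma_{t_k}$. By (C3) and (∗), the value $v$ of $\mathrm{in}(t_k)=\mathrm{out}(t_k)$ is safe. By (∗) and (C2), for each $L\in\mathcal L$ the valuation extends to $\Gamma_{t_{k-1}}$ with $\mathrm{in}(t_{k-1})=L(v)$. Starting at $t_N$, every sequence of at most $N-1$ maps therefore yields a safe vector. By Lemma 6, $\mathcal M$ does not reject within $N-2$ steps.

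So, for a machine that halts within $N-2$ steps, an elaboration exists exactly when it accepts. Counter machines simulate Turing machines with elementary overhead [18]. Hence every language decidable in time a tower of linear height reduces to our problem in elementary time. By the time hierarchy theorem, some such language is not elementary. ∎

## 8 Conclusion

For non-cumulative levels built from zero, successor and maximum, no terminating procedure finds all guard-free elaborations with polymorphic hypotheses. Nor can one find all elaborations of level-polymorphic recursive definitions. A tool that supports either feature must sometimes fail, diverge or ask the user. Total guards remove the first obstacle for System F, but not the second.

The negative results use the exact level equalities imposed by non-cumulativity. They concern level annotation of a given proof. They do not cover translations that insert lifts, or that use further features such as transfinite sorts, level-polymorphic type variables or functions on levels.

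The algorithm, for its part, needs the whole signature, and it chooses the levels of statements and axioms to fit their uses rather than to be most general. We leave open whether it can be made incremental, and whether it extends to sources with type operators or dependent types.
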